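# A Growth Condition for the Efficiency of Divide-and-Conquer Estimation in Large Recursive Models

Claude

*Autonomous unpublished manuscript*

The hyper-EM algorithm fits a recursive model with latent categorical variables on a tree of submodels, and it sees the data only through one marginal table per submodel. We ask whether tables of bounded order can bring its asymptotic variance close to that of maximum likelihood, however large the whole model is. We consider trees of bounded degree and models in which the submodels are of bounded size, each variable lies in boundedly many submodels, the conditional probabilities are bounded away from zero, and each latent variable has three informative indicators. In the worst case over such models, the answer depends only on the growth of the trees. If the growth is subexponential, letting the submodels overlap to distance $r$ brings the efficiency to one exponentially fast in $r$, uniformly in the model size. If the growth is exponential, at whatever rate, then for each $\varepsilon>0$ there are arbitrarily large such models, of $N$ binary variables, for which all the tables of order $N^c$ together have efficiency at most $\varepsilon$. The exponent $c>0$ and the bounds on these models depend on $\varepsilon$ and on the class of trees, but not on $N$.

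KEY WORDS: Asymptotic efficiency; Fisher information; Growth of a tree; Hyper-EM; Latent variable; Marginal table; Tree of submodels.

## 1 INTRODUCTION

Recursive models for contingency tables (Wermuth and Lauritzen 1983) are widely used when observed responses depend on unobserved states, as test items depend on a student's knowledge. The table of all the observed variables soon becomes too large to store, and it is natural to work with a collection of its small marginal tables.

Kim and Kim (2003) built an estimation method on this idea. They split the model into a tree of submodels and extended the EM algorithm (Dempster, Laird, and Rubin 1977) to that tree. The E-step of their *hyper-EM* algorithm adjusts the current estimate, by iterative proportional fitting (IPF), to the observed marginal table of each submodel. The method was proposed as a way to obtain maximum likelihood (ML) estimates for a model of any size, and it was tried both on chains and on branching trees of submodels. When latent variables link the submodels, however, the marginal tables are in general not sufficient. This raises the question of how much is lost, and whether the shape of the tree matters.

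For one fixed model, the relevant tools are known. The algorithm is an alternating minimization in the sense of Csiszár and Tusnády (1984), and a similar one was used for aggregated hidden Markov data by Singh, Zhang, and Chen (2022). Minimum divergence estimators make optimal use of the moments they are given (Kitamura and Stutzer 1997). Maydeu-Olivares and Joe (2005) studied estimation from low-order margins, and Rydén (1994) estimated hidden Markov models from short blocks. For completely observed Markov fields, Massam and Wang (2013) and Mizrahi, Denil, and de Freitas (2014) discussed how the variance of a local estimator falls as its neighborhood is enlarged.

The closest results on arbitrarily large models concern reconstruction of the root of a Markov process on a tree. Mossel and Peres (2003) used secret sharing to hide the root from small sets of leaves. Koehler and Mossel (2022) and Huang and Mossel (2024) proved that polynomials of low degree can fail to detect the root. In those models only the leaves are observed. When every node of a regular tree is observed with noise, distant observations add nothing in the limit for the symmetric binary model (Yu and Polyanskiy 2024), but they can matter for Potts models (Gu and Polyanskiy 2023). To our knowledge, none of this work determines the trees on which small tables are efficient.

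Our aim is to determine them, for the models described in the abstract and defined in Section 2. Tables of bounded order are nearly efficient for all these models if and only if the trees grow subexponentially. The sufficiency rests on the familiar forgetting property of positive models. The necessity is the main contribution. It holds for every class of trees of exponential growth, however sparse or irregular their branching. It holds although every latent variable is measured directly and the Fisher information is uniformly nonsingular. It also applies to all tables of polynomially large order, whether or not they respect the tree.

The remainder of the paper has five sections. Section 2 defines the models, the overlapping submodels, and the growth of a class of trees. In Section 3 we identify the information that the hyper-EM uses and show that, with a bounded overlap, it is at least a fixed fraction of the total. Section 4 treats subexponential growth and finds the order of the tables needed on a chain. Section 5 treats exponential growth, and Section 6 closes with some remarks. One calculation is deferred to the Appendix.

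## 2 PRELIMINARIES AND OVERLAPPING SUBMODELS

Consider a directed acyclic graph on a finite set $V$. Each node $v$ carries a variable $X_v$ with finitely many, and at least two, categories. We write $pa(v)$ for the parents of $v$ and put $fa(v)=\{v\}\cup pa(v)$. The recursive model consists of the distributions

$$P(x)=\prod_{v\in V}p_v(x_v\mid x_{pa(v)}).$$

All the conditional probabilities are unknown parameters. The variables in a set $\delta\subseteq V$ are observed on $n$ independent cases, and the others are latent. We write $Y=X_\delta$. From now on $P$ is the true distribution, which is strictly positive, and $\|\cdot\|$ is the norm of $L^2(P)$.

**Definition 2.1.** A *tree of submodels* is a finite tree $T$ with a set $V_i\subseteq V$ at each node $i$, such that

(a) for each $v$, the nodes $i$ with $v\in V_i$ form a connected subtree, and

(b) each $fa(v)$ is contained in some $V_i$.

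Condition (b) is the Family condition of Kim and Kim (2003). Together, (a) and (b) imply that the branches of $T$ at $i$ are conditionally independent given $X_{V_i}$. This remains true after conditioning on the values of any set of variables.

**Definition 2.2.** A model with a tree of submodels is a *$(w,\eta)$-model* if the following hold at the true distribution.

(M1) Each submodel has at most $w$ variables, and each variable lies in at most $w$ submodels.

(M2) Every $p_v(x_v\mid x_{pa(v)})$ is at least $\eta$.

(M3) Each latent $v$ has three *indicators* $Y_{v1},Y_{v2},Y_{v3}$. These are observed terminal nodes whose only parent is $v$. For each of them there are functions $e^{vl}_x$, bounded in absolute value by $1/\eta$, such that
$$E[e^{vl}_x(Y_{vl})\mid X_v=x']=1\{x=x'\}.$$

For a binary state and a binary item, the last requirement holds when the two success probabilities differ by at least $\eta$. Three indicators are the usual device for identifying a latent variable (Kruskal 1977). The model may contain other observed variables with several parents or with children.

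For $r\ge0$, let

$$V_i^r=\bigcup_{j:\ \operatorname{dist}(i,j)\le r}V_j,\qquad \delta_i^r=\delta\cap V_i^r,\qquad \mathcal D_r=\{\delta_i^r: i\in T\}.$$

The sets $V_i^r$ again satisfy Definition 2.1, and we call $r$ their *overlap*. Kim and Kim use the tables indexed by $\mathcal D_0$. We also write $\mathcal A_k$ for the collection of all subsets of $\delta$ with at most $k$ elements.

**Definition 2.3.** Let $\mathcal T$ be a class of finite trees of degree at most $d$, closed under taking subtrees. Let $g(r)$ be the largest number of nodes in a ball of radius $r$ in a tree of $\mathcal T$. Since $g(r+t)\le g(r)g(t)$, the limit

$$\lambda(\mathcal T)=\lim_{r\to\infty}g(r)^{1/r}=\inf_{r\ge1}g(r)^{1/r}$$

exists. The growth is *subexponential* if $\lambda(\mathcal T)=1$ and *exponential* otherwise.

Under (M1), each $V_i^r$ has at most $wg(r)$ variables, whatever the size of the whole model.

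**Example 2.1.** Chains, which Kim and Kim call series-mode arrangements, have $g(r)=2r+1$. Trees with a bounded number of branching nodes also have linear growth. Now let every node have two children if its depth lies in a given set of integers, and one child otherwise. If that set has positive density, the growth is exponential, although the trees may contain arbitrarily long unbranched stretches. □

## 3 INFORMATION USED BY THE HYPER-EM ALGORITHM

Let $\mathcal D$ be a collection of subsets of $\delta$. One cycle of the hyper-EM for $\mathcal D$, starting from an estimate $P'$, has two steps.

> **E-step:** Apply IPF to $P'$ until its margin on every $D\in\mathcal D$ equals the observed one. Call the limit $Q$.
>
> **M-step:** Replace each conditional probability by $Q(x_v\mid x_{pa(v)})$.

We take the M-step to be the exact maximization that the local maximizations and transfusions of Kim and Kim are meant to perform. For $\mathcal D=\mathcal D_r$, both steps can be carried out on the tables of the sets $V_i^r$. For $\mathcal D=\{\delta\}$ we recover the ordinary EM.

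We use the following result of Csiszár (1975). If $P'$ is positive and some positive distribution has the prescribed margins, then IPF converges. Its limit is the unique $Q$ with those margins for which $\log(Q/P')$ has the form $\sum_{D\in\mathcal D}f_D(x_D)$.

Let $\mathcal S_v$ be the space of functions $s_v(X_{fa(v)})$ with $E[s_v\mid X_{pa(v)}]=0$. These spaces are orthogonal, since $s_v$ has mean zero given all the predecessors of $v$ in a topological order. Their sum $\mathcal S$ is the space of complete-data scores. We use $s=\sum s_v\in\mathcal S$ as a local parameter, letting $P_s$ have the conditional probabilities $p_v(1+s_v)$.

Let $\mathcal H_{\mathcal D}$ be the space of mean-zero functions of the form $\sum_{D\in\mathcal D}f_D(X_D)$. Write $\Pi_{\mathcal D}$ and $\Pi_{\mathcal S}$ for the orthogonal projections onto $\mathcal H_{\mathcal D}$ and $\mathcal S$, and put

$$I(s)=\|E[s\mid Y]\|^2,\qquad I_{\mathcal D}(s)=\|\Pi_{\mathcal D}s\|^2 .$$

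The form $I$ is the Fisher information of one case. The form $I_{\mathcal D}$ belongs to the operator $J=\Pi_{\mathcal S}\Pi_{\mathcal D}$ on $\mathcal S$. By Pythagoras' theorem,

$$I(s)-I_{\mathcal D}(s)=\min_{f\in\mathcal H_{\mathcal D}}\|E[s\mid Y]-f\|^2. \tag{3.1}$$

The next theorem is the standard theory of minimum divergence estimation, specialized to this algorithm.

**Theorem 3.1.** *Suppose $I_{\mathcal D}$ is positive definite. With probability tending to one as $n\to\infty$, the hyper-EM for $\mathcal D$ has a unique fixed point $\hat s$ in a fixed neighborhood of the truth and converges to it from that neighborhood. The limiting law of $\sqrt n\,\hat s$ is $N(0,J^{-1})$. Any estimator that is a differentiable function of the same tables of proportions, and that returns $s$ when given the exact margins of $P_s$, has asymptotic covariance at least $J^{-1}$.*

**Proof:** Encode the tables by the element $z\in\mathcal H_{\mathcal D}$ for which $\langle z,f\rangle$ is the sample mean of $f$, for all $f\in\mathcal H_{\mathcal D}$. Then $\sqrt n\,z$ is asymptotically standard normal on $\mathcal H_{\mathcal D}$. For small $z$, the distribution $(1+z)P$ is positive and has the observed margins.

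By the implicit function theorem, the result $Q$ of the E-step is a smooth function of $(s,z)$ near $(0,0)$. To first order, $Q=(1+s+f)P$ with $f\in\mathcal H_{\mathcal D}$, and the margins force $f=z-\Pi_{\mathcal D}s$. The derivative of the M-step in a direction $h$ is

$$\sum_v\big(E[h\mid X_{fa(v)}]-E[h\mid X_{pa(v)}]\big)=\Pi_{\mathcal S}h.$$

One cycle is therefore a smooth map

$$s\longmapsto s-Js+\Pi_{\mathcal S}z+O(\|s\|^2+\|z\|^2).$$

The operator $J$ is self-adjoint with spectrum in $(0,1]$. So, for small $z$, the map is a contraction of a small ball, and its fixed point is $J^{-1}\Pi_{\mathcal S}z+O(\|z\|^2)$. The covariance of $\sqrt n\,\Pi_{\mathcal S}z$ is $J$, which gives the limiting law.

Let $B_0=J^{-1}\Pi_{\mathcal S}$, regarded as a map from $\mathcal H_{\mathcal D}$ to $\mathcal S$. The derivative $B$ of a competing estimator satisfies $B\Pi_{\mathcal D}s=s$ for $s\in\mathcal S$. Hence $(B-B_0)B_0^*=0$, and $BB^*=J^{-1}+(B-B_0)(B-B_0)^*$. □

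**Definition 3.1.** The *efficiency* of $\mathcal D$ is

$$\operatorname{eff}(\mathcal D)=\inf\{I_{\mathcal D}(s)/I(s): s\in\mathcal S,\ I(s)>0\}.$$

When $I_{\mathcal D}$ is positive definite, this is the smallest ratio of the asymptotic variance of ML to that of the hyper-EM, taken over all smooth scalar functions of the parameters. We first show that a bounded overlap keeps it away from zero on every tree.

**Theorem 3.2.** *There is $\kappa=\kappa(w,\eta)>0$ such that, for every $(w,\eta)$-model, every $r\ge w$, and every $s\in\mathcal S$,*

$$\kappa\|s\|^2\le I_{\mathcal D_r}(s)\le I(s)\le\|s\|^2 .$$

**Proof:** Only the first inequality needs proof. Constants $C$ depend only on $w$ and $\eta$.

A variable occurs in at most $w^2$ families, so each of its categories has probability at least $\eta^{w^2}$ given all the other variables. Put $a=\eta^{w^3}$. By the chain rule,

$$P(x_A\mid x_{A'})\ge a\quad\text{whenever } |A|\le w \text{ and } A\cap A'=\emptyset. \tag{3.2}$$

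In particular $\|s_v\|_\infty\le C\|s_v\|$.

Call a node *structural* if it is not one of the indicators in (M3). Write $\mathcal S=\mathcal S'\oplus\mathcal S''$, where $\mathcal S'$ belongs to the indicators and $\mathcal S''$ to the structural nodes. We construct observable substitutes $\phi(s)$ for the scores in each part.

For $s\in\mathcal S'$, replace its component $s_{v1}(Y_{v1},X_v)$ by

$$\sum_x s_{v1}(Y_{v1},x)\,e_x^{v2}(Y_{v2})\,e_x^{v3}(Y_{v3}),$$

and treat the other two indicators symmetrically. Given the structural variables and $Y_{v1}$, this expression has mean $s_{v1}$. Given the structural variables alone, or together with any one other indicator, it has mean zero. Thus $\Pi_{\mathcal S}\phi(s)=s$.

For $s\in\mathcal S''$, let $A$ be the latent part of $fa(v)$ and replace $s_v$ by

$$\sum_{x_A}s_v(x_A,X_{fa(v)\setminus A})\prod_{u\in A}e^{u1}_{x_u}(Y_{u1}).$$

Then $\phi(s)$ has mean $s$ given the structural variables, so its projection onto $\mathcal S''$ is $s$.

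In both cases each term is bounded by $C$ times the norm of the component it replaces. Given the structural variables, the indicators are independent, and each term is independent of all but boundedly many others. Separating the conditional mean and variance gives $\|\phi(s)\|\le C\|s\|$. By (M1), each term depends only on variables in one set $\delta_i^w$, so $\phi(s)\in\mathcal H_{\mathcal D_r}$.

For a general $s=s'+s''$, let $t$ be the projection of $\phi(s'')$ onto $\mathcal S'$, and put $f=\phi(s'')+\phi(s'-t)$. Then $\Pi_{\mathcal S}f=s$ and $\|f\|\le C\|s\|$. It follows that

$$\|s\|^2=\langle f,s\rangle=\langle f,\Pi_{\mathcal D_r}s\rangle\le C\|s\|\,\|\Pi_{\mathcal D_r}s\|.\qquad\square$$

It remains to decide whether larger tables can raise the efficiency from $\kappa$ to nearly one.

## 4 TREES OF SUBEXPONENTIAL GROWTH

### 4.1 A Bound That Is Uniform in the Model Size

The following lemma is a tree version of the forgetting argument of Baum and Petrie (1966). Put $\rho=(1-a)^{1/w}$, with $a$ as in (3.2).

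**Lemma 4.1.** *Assume (M1) and (M2).*

*(i) If $f$ is a function of $X_{V_i}$, then*
$$\big|E[f\mid Y]-E[f\mid X_{\delta_i^t}]\big|\le4g(t)\rho^t\|f\|_\infty .$$

*(ii) If $f$ and $f'$ are functions of $X_{V_i^t}$ and $X_{V_j^t}$, respectively, then*
$$|\operatorname{cov}(f,f')|\le4\rho^{(\operatorname{dist}(i,j)-2t)_+}\|f\|_\infty\|f'\|_\infty .$$

**Proof:** Condition on the values of any set $A$ of variables. The vectors $X_{V_l}$ along the path from $j$ to $i$ then form a Markov chain. Submodels at distance $w$ are disjoint by (M1). By (3.2), which uses only (M1) and (M2), every $w$ steps of the chain contract total variation by a factor $1-a$. As $a\le1/2$, for any function $f$ of $X_{V_i}$ we obtain

$$\operatorname*{osc}_{x_{V_j}}E[f\mid x_A,x_{V_j}]\le4\rho^{\operatorname{dist}(i,j)}\|f\|_\infty, \tag{4.1}$$

where the oscillation is over the values compatible with $x_A$.

For (i), divide the variables outside $V_i^t$ into groups $D_j$, according to the node $j$ at distance $t$ from $i$ beyond which they lie. There are at most $g(t)$ groups. Given $X_{V_j}$, the group $D_j$ is independent of all the other variables. So $E[f\mid Y]$ is an average of the values in (4.1) with $A=\delta\setminus D_j$. Changing the observations in $D_j$ therefore changes it by at most $4\rho^t\|f\|_\infty$. Changing the groups one at a time proves (i).

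For (ii), we may assume $\operatorname{dist}(i,j)>2t$. Let $i'$ and $j'$ be the nodes of the path between $i$ and $j$ at distance $t$ from its two ends. The covariance is unchanged if we replace $f$ and $f'$ by their conditional means given $X_{V_{i'}}$ and $X_{V_{j'}}$. Now apply (4.1) with $A=\emptyset$. □

**Theorem 4.1.** *Suppose $\lambda(\mathcal T)=1$. There is $C=C(\mathcal T,w,\eta)$ such that every model on a tree of $\mathcal T$ that satisfies (M1) and (M2) has*

$$I(s)-I_{\mathcal D_r}(s)\le C\rho^r\|s\|^2\qquad(s\in\mathcal S,\ r\ge0).$$

*If (M3) also holds, then $\operatorname{eff}(\mathcal D_r)\ge1-C\rho^r/\kappa$.*

**Proof:** Assign each family to one submodel containing it. This writes $s$ as an orthogonal sum $\sum_{i\in T}s_i$, where $s_i$ is a function of $X_{V_i}$ and $\|s_i\|_\infty\le C\|s_i\|$. Put

$$h_{it}=E[s_i\mid X_{\delta_i^{t+1}}]-E[s_i\mid X_{\delta_i^t}].$$

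These functions have mean zero, and Lemma 4.1(i) gives $\|h_{it}\|_\infty\le Cg(t)\rho^t\|s_i\|$. For each $i$, subexponential growth gives

$$\sum_j\rho^{(\operatorname{dist}(i,j)-2t-2)_+}\le g(2t+2)\sum_{u\ge0}g(u)\rho^u\le Cg(2t+2).$$

By Lemma 4.1(ii) and the inequality $2\|s_i\|\|s_j\|\le\|s_i\|^2+\|s_j\|^2$,

$$\Big\|\sum_ih_{it}\Big\|^2\le Cg(t)^2g(2t+2)\rho^{2t}\|s\|^2 .$$

The function $f=\sum_iE[s_i\mid X_{\delta_i^r}]$ lies in $\mathcal H_{\mathcal D_r}$, and $E[s\mid Y]-f=\sum_{t\ge r}\sum_ih_{it}$. Hence

$$\|E[s\mid Y]-f\|\le C\|s\|\sum_{t\ge r}g(t)g(2t+2)^{1/2}\rho^t\le C\rho^{r/2}\|s\|.$$

The first assertion follows from (3.1), and the second from Theorem 3.2. □

### 4.2 Series-mode Arrangement

On a chain, Theorem 4.1 gives efficiency $1-\varepsilon$ with tables of order $O(\log(1/\varepsilon))$. In the worst case no choice of tables improves this order.

**Theorem 4.2.** *There is $c>0$ such that, for each $k\ge1$, some binary $(6,1/4)$-model on a chain has $\operatorname{eff}(\mathcal A_k)\le1-c^k$.*

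**Proof:** All the variables take the values $\pm1$. Let $X_0,R_1,\dots,R_k$ be independent fair signs, and put $X_j=X_{j-1}R_j\xi_j$, where the $\xi_j$ are independent signs of mean $1/2$. The $R_j$ are observed. Each $X_j$ is latent and has three indicators $Y_{jl}$, each equal to $X_j$ with probability $3/4$. Submodel $j$ consists of $X_j$, its parents, and its indicators.

The products $Y'_{jl}=Y_{jl}R_1\cdots R_j$ form a symmetric hidden Markov chain that is independent of the $R_j$. So $E[X_0\mid Y]=\tanh b_0$, where $b_{k+1}=0$ and

$$b_j=\operatorname{artanh}(\tfrac12)\sum_{l=1}^3Y'_{jl}+\operatorname{artanh}(\tfrac12\tanh b_{j+1}).$$

The $b_j$ are uniformly bounded, so $\partial b_j/\partial b_{j+1}$ is bounded below by a positive constant. Changing $Y'_{k1}$ from $-1$ to $1$, with the other $Y'_{jl}$ fixed, thus raises $\tanh b_0$ by at least $2c_1^k$ for some $c_1>0$.

Under the uniform distribution on the observed cells, $E[X_0\mid Y]$ therefore has inner product at least $c_1^k$ with $Y_{k1}R_1\cdots R_k$. This product involves $k+1$ variables and is orthogonal, under the same distribution, to $\mathcal H_{\mathcal A_k}$. The true probability of each observed cell is at least $8^{-(k+1)}$ times the uniform one. For the score $s=X_0$, the right side of (3.1) is thus at least $8^{-(k+1)}c_1^{2k}$, while $I(s)\le1$. □

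## 5 TREES OF EXPONENTIAL GROWTH

**Theorem 5.1.** *Suppose $\lambda(\mathcal T)>1$, and let $0<\varepsilon<1$. There are positive constants $w,\eta,c$, depending only on $\mathcal T$ and $\varepsilon$, with the following property. For arbitrarily large $N$ there is a $(w,\eta)$-model of $N$ binary variables on a tree of $\mathcal T$ such that*

$$\operatorname{eff}(\mathcal A_k)\le\varepsilon\qquad\text{for all }k\le N^c.$$

We shall build a model whose top variable can be read from the full record, but cannot be read once some indicators are made very slightly noisier. Statistics computed from small tables hardly notice so slight a change. They must therefore be uninformative even before it is made.

The link between low degree and stability under noise is familiar from Benjamini, Kalai, and Schramm (1999), and Gamarnik, Mossel, and Zadik (2023) derive circuit lower bounds from sharp thresholds. Our threshold comes from alternating repetition and parity, the two operations of polar coding (Arıkan 2009), much as Valiant (1984) amplified probabilities. The difficulty is to sustain it through long unbranched stretches, with noise and indicators at every latent variable.

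### 5.1 A Regular Subtree

The counting argument in the next proof is due to Pach, Solymosi, and Tardos (2012), and the choice of the starting level is that of Pliss (1972).

**Lemma 5.1.** *Suppose $\lambda=\lambda(\mathcal T)>1$. For each integer $q\ge1$ there is $L$ with the following property. For every $H$, some tree of $\mathcal T$ has a root $o$, depths $0=t_0<t_1<\dots<t_H$ with $t_j\le Lj$, and sets $D_j$ of nodes at depth $t_j$, such that $D_0=\{o\}$ and each node of $D_{j-1}$ has $2^q$ descendants in $D_j$.*

**Proof:** For each $R$, some rooted tree of $\mathcal T$ has at least $\lambda^R/(R+1)$ nodes at one depth $R'\le R$. Call a set $\Lambda$ of depths a *pattern* of a node $i$ if there is a subtree descending from $i$, with all its leaves at depth $R'$, that branches exactly at the depths in $\Lambda$. This means that its nodes at those depths have two children, and its other inner nodes have one.

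We claim that $\sum d^{|\Lambda|}$, summed over the patterns of $i$, is at least the number of descendants of $i$ at depth $R'$. This is clear at depth $R'$. A pattern of a child of $i$ is a pattern of $i$. If it belongs to two or more children, then adding the depth of $i$ gives a further pattern of $i$, with $d$ times the weight. There are at most $d$ children, so the claim follows by induction.

Choose $x\in(0,1)$ with $1+xd\le\lambda^{1/2}$, and let $h$ be the largest size of a pattern of the root. Then

$$x^h\frac{\lambda^R}{R+1}\le\sum_\Lambda(xd)^{|\Lambda|}\le(1+xd)^R\le\lambda^{R/2}.$$

So $h\ge c_2R$ for large $R$, with $c_2>0$ independent of $R$.

Take every $q$th depth of a largest pattern, obtaining $u_0<\dots<u_K$ with $K\ge c_2R/(2q)$. In the corresponding subtree, each node at depth $u_{j-1}$ has $2^q$ descendants at depth $u_j$. Put $L=4q/c_2$ and let $j_0$ maximize $u_j-Lj$. Then $Lj_0\le R$, so $K-j_0\ge c_2R/(4q)\ge H$ for large $R$. Let $o$ be a node of the subtree at depth $u_{j_0}$, and put $t_j=u_{j_0+j}-u_{j_0}$. The choice of $j_0$ gives $t_j\le Lj$. □

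### 5.2 Amplifying a Small Difference

An *experiment* $W$ is a finite-valued observation on a fair sign $X$. Let $U$ be the posterior mean of $X$, and let

$$M(W)=1-EU^2$$

be its mean squared error. All our experiments have $|U|<1$ and are *symmetric*, in the sense that $U$ and $-U$ have the same law. We use three operations, each of which preserves these properties.

- *Noise of correlation $\beta$.* Apply $W$ to $X\xi$, where $\xi$ is an independent sign of mean $\beta$. The posterior mean becomes $\beta U$.
- *Parity.* Write $X$ as a product of $\nu$ independent fair signs, and apply $W$ independently to each. The posterior means multiply, so $EU^2$ becomes $(1-M(W))^\nu$.
- *Product.* The experiment $W\otimes W'$ observes both, independently given $X$. If the two posterior means are $U$ and $U'$, the joint observation has density $1+UU'$ relative to the product of its marginal laws. Its posterior mean is $(U+U')/(1+UU')$.

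We call $(W^-,W^+)$ a *pair* if the observation of $W^-$ is obtained from that of $W^+$ by an independent randomization. Then $U^-$ is a conditional expectation of $U^+$. The *gap* of the pair is

$$\Delta=M(W^-)-M(W^+)\ge0.$$

Each of the three operations takes pairs to pairs. Noise multiplies the gap by $\beta^2$.

**Lemma 5.2.** *Let $W'$ be a symmetric experiment with posterior mean $U'$. Then*

*(i) $M(W\otimes W')\ge M(W)M(W')$ for every experiment $W$, and*

*(ii) $M(W^-\otimes W')-M(W^+\otimes W')\ge\Delta\,E[(1-U'^2)^2]$ for every pair with gap $\Delta$.*

**Proof:** We have $M(W\otimes W')=E\psi(U)$, where

$$\psi(u)=E\,\frac{(1-u^2)(1-U'^2)}{1+uU'},\qquad \psi''(u)=-2E\,\frac{(1-U'^2)^2}{(1+uU')^3}.$$

Given $|U'|$, both $(1+uU')^{-1}$ and $(1+uU')^{-3}$ have mean at least one, by symmetry and convexity. The first fact gives (i). The second shows that $\psi(u)+u^2E[(1-U'^2)^2]$ is concave, and Jensen's inequality gives (ii). □

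An indicator of *correlation* $\alpha$ is $X$ multiplied by an independent sign of mean $\alpha$. By (ii), adding three such indicators to both members of a pair retains at least a fraction $(1-\alpha^2)^6$ of the gap.

**Lemma 5.3.** *There is an absolute constant $c_0>0$ with the following property. Let $(W^-,W^+)$ be a pair of symmetric experiments with gap $\Delta$ and $|U^\pm|\le1/2$. Let $m$ be even. Let $M^\pm$ be the error of the product of $m$ copies of $W^\pm$ and three indicators of correlation $\alpha\le1/2$. Then*

$$M^-\ge3^{-(m+3)}\qquad\text{and}\qquad M^+/M^-\le\exp(-c_0\sqrt m\,\Delta).$$

**Proof:** See Appendix.

The lemma holds however small $\Delta$ is. This is what allows submodels of one fixed size to amplify an arbitrarily small gap.

### 5.3 Construction of the Model

**Proof of Theorem 5.1:** We proceed in five steps.

*Step 1: the constants.* Put $\varepsilon_1=\varepsilon/12$. Choose an even $m$ so large that $A=c_0\sqrt m/4$ satisfies $A\ge64$ and $e^{-A/32}\le\varepsilon_1^2$. Put $\bar\nu=\lceil3^{m+3}/\varepsilon_1\rceil$. Choose $q$ with $2^q\ge m\bar\nu$, and take $L$ from Lemma 5.1. Then choose $\alpha\in(0,1/2]$ and $\beta\in(0,1)$ such that

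$$\omega:=\beta^2(1-\alpha^2)^6\ge\max(1-\varepsilon_1,\,2^{-1/L}).$$

Finally let $H$ be so large that $\gamma=2^{-H}/\alpha^2$ is at most $1/4$. Take the tree of Lemma 5.1, and put $\ell_j=t_j-t_{j-1}$. The constants $m,\bar\nu,L,\alpha,\beta$ do not depend on $H$.

*Step 2: the model.* All the variables are signs, and all the noise signs are independent. We start with a fair root variable $X_*$, called the *head* of stage 0. For $1\le j\le H$, we attach the following variables to each head $X$ of stage $j-1$.

(a) There are $\nu=\nu_j\le\bar\nu$ *shares* $S_1,\dots,S_\nu$, where $\nu_j$ will be chosen below. The first $\nu-1$ are fair root variables, and $S_\nu=XS_1\cdots S_{\nu-1}\xi$ with $E\xi=\beta$. The shares are then independent fair signs, and $X$ is their product with noise of correlation $\beta$.

(b) Each share starts $m$ *lines* $Z_0\to Z_1\to\dots\to Z_{\ell_j}$. Here $Z_0$ is the share with noise of correlation $1/2$, and $Z_t$ is $Z_{t-1}$ with noise of correlation $\beta$. The end $Z_{\ell_j}$ is a head of stage $j$.

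All these variables are latent. Each receives three indicators of correlation $\alpha$, and these are the only observed variables. Conditions (M2) and (M3) hold with $\eta=\min\{(1-\beta)/2,\,1/4,\,\alpha\}$ and $e_x(y)=(1+xy/\alpha)/2$.

Place $X_*$ at $o$. If a head is placed at $i\in D_{j-1}$, put its shares and the starts $Z_0$ of their lines in $V_i$. Give each of these lines its own descendant of $i$ in $D_j$, which is possible because $m\bar\nu\le2^q$. Put $Z_{t-1}$ and $Z_t$ in the submodel at the $t$th node after $i$ on the path to that descendant. Put each indicator in the first submodel that contains its parent, and discard the unused nodes of the tree.

Every family now lies in a submodel, and every variable lies in one submodel or in two adjacent ones. A node of the tree carries at most one head and is reached by at most $m\bar\nu$ lines from above. So Definition 2.1 and (M1) hold with $w=17m\bar\nu$.

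*Step 3: the gap grows.* For a head of stage $j$, let $W_j^+$ be the experiment that observes its own indicators and those of all the variables subsequently built from it. Define $W_j^-$ in the same way, except that the first indicator of each head of stage $H$ receives extra noise of correlation $1-\gamma$. Let $\Delta_j$ be the gap of this pair. By Lemma 5.2(ii),

$$\Delta_H\ge(1-\alpha^2)^4\alpha^2\{1-(1-\gamma)^2\}\ge\alpha^2\gamma/2=2^{-H-1}.$$

We choose $\nu_H,\nu_{H-1},\dots,\nu_1$ in this order. Moving one step up a line applies noise and adds three indicators, and so retains at least a fraction $\omega$ of the gap. A whole line, regarded as an experiment on its share, therefore has gap at least $\omega^{\ell_j}\Delta_j/4$, and its posterior means are bounded by $1/2$. By Lemma 5.3, the errors $M_j^\pm$ for a share satisfy

$$M_j^-\ge3^{-(m+3)},\qquad M_j^+/M_j^-\le\exp(-A\omega^{\ell_j}\Delta_j). \tag{5.1}$$

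For $j\ge2$, take $\nu=\nu_j=\lceil1/(2M_j^-)\rceil\le\bar\nu$. Then $\nu M_j^-\ge1/2$ and $(1-M_j^-)^{\nu-1}\ge1/2$. By convexity, the gap after the parity operation is

$$(1-M_j^+)^\nu-(1-M_j^-)^\nu\ge\nu(1-M_j^-)^{\nu-1}(M_j^--M_j^+)\ge\tfrac14\big(1-M_j^+/M_j^-\big).$$

The noise and the indicators of the head retain at least a fraction $\omega\ge1/2$ of this. Using (5.1), the bound $1-e^{-x}\ge\min(x,1)/2$, and $A\ge64$, we get

$$\Delta_{j-1}\ge\min\{4\omega^{\ell_j}\Delta_j,\ 1/16\}\qquad(2\le j\le H).$$

Since $t_j\le Lj$, we have $4^{j-1}\omega^{t_j}\ge2^{j-2}$. Iterating the last display gives

$$\omega^{\ell_1}\Delta_1\ge\min\Big\{\min_{1\le j<H}\frac{4^{j-1}\omega^{t_j}}{16},\ 4^{H-1}\omega^{t_H}\Delta_H\Big\}\ge\frac1{32}.$$

By (5.1) and the choice of $A$, it follows that $M_1^+/M_1^-\le\varepsilon_1^2$.

*Step 4: the threshold at the top.* Take $\nu_1=\lceil1/(\varepsilon_1M_1^-)\rceil\le\bar\nu$. Then

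$$(1-M_1^-)^{\nu_1}\le e^{-1/\varepsilon_1}\le\varepsilon_1,\qquad(1-M_1^+)^{\nu_1}\ge1-\nu_1M_1^+\ge1-2\varepsilon_1 .$$

Let $U_*^\pm$ be the posterior mean of $X_*$ in $W_0^\pm$. Since $X_*$ is a fair root variable, it belongs to $\mathcal S$. Its own indicators can only add information, so

$$I(X_*)=E(U_*^+)^2\ge\beta^2(1-2\varepsilon_1)\ge1/2. \tag{5.2}$$

On the other hand, Lemma 5.2(i) gives $M(W_0^-)\ge(1-\varepsilon_1)(1-\alpha^2)^3\ge(1-\varepsilon_1)^2$. Therefore

$$E(U_*^-)^2\le2\varepsilon_1. \tag{5.3}$$

*Step 5: small tables miss the threshold.* Any $f\in\mathcal H_{\mathcal A_k}$ is a multilinear polynomial of degree at most $k$ in the indicators. Let $\tilde Y$ be the observation of $W_0^-$, with each weakened indicator divided by $1-\gamma$. Given the latent variables, the coordinates of $\tilde Y$ are independent, as are those of $Y$. Corresponding coordinates have the same mean, and the ratio of their variances is at most

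$$\frac{(1-\gamma)^{-2}-\alpha^2}{1-\alpha^2}\le1+5\gamma .$$

Expand $f$ in products of conditionally centered coordinates. These products are conditionally orthogonal, and each has at most $k$ factors. So $f(\tilde Y)$ and $f(Y)$ have the same conditional mean, and $Ef(\tilde Y)^2\le(1+5\gamma)^k\|f\|^2$. By (5.3),

$$E[X_*f(Y)]=E[X_*f(\tilde Y)]=E[U_*^-f(\tilde Y)]\le\{2\varepsilon_1(1+5\gamma)^k\}^{1/2}\|f\|.$$

For $k\le1/(5\gamma)=\alpha^22^H/5$, this gives $I_{\mathcal A_k}(X_*)\le2e\varepsilon_1<\varepsilon/2$. Together with (5.2), it yields $\operatorname{eff}(\mathcal A_k)\le\varepsilon$.

Finally $H\le N\le wd^{LH+1}$. Thus $N\to\infty$ with $H$, and $\alpha^22^H/5\ge N^c$ for a fixed $c>0$ and all large $H$. □

Theorems 4.1 and 5.1 combine into the following characterization.

**Corollary 5.1.** *For a class $\mathcal T$ as in Definition 2.3, the following statements are equivalent.*

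*(i) $\mathcal T$ has subexponential growth.*

*(ii) For every $w$ and $\eta$, $\operatorname{eff}(\mathcal D_r)\to1$ as $r\to\infty$, uniformly over the $(w,\eta)$-models on trees of $\mathcal T$.*

*(iii) There is $\varepsilon>0$ such that, for every $w$ and $\eta$, some $k$ gives $\operatorname{eff}(\mathcal A_k)>\varepsilon$ for all the binary $(w,\eta)$-models on trees of $\mathcal T$.*

**Proof:** Theorem 4.1 shows that (i) implies (ii). Statement (ii) implies (iii) with $\varepsilon=1/2$, because $\mathcal D_r\subseteq\mathcal A_k$ for $k\ge wg(r)$. If (i) fails, Theorem 5.1 contradicts (iii). □

## 6 CONCLUDING REMARKS

Near the true parameter, the hyper-EM makes asymptotically optimal use of the tables it is given, but it is not in general an ML method. For the models of Definition 2.2, the difference can be made uniformly small by a bounded overlap when the trees grow subexponentially. This covers chains and trees with a bounded number of branching nodes. On every class of exponential growth there are models for which no choice of small tables, and no other smooth estimator based on them, comes near ML.

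The loss comes from tabulating the data. The ordinary EM can still be run on the same tree of submodels by propagating each case separately (Lauritzen 1995). Theorem 5.1 is therefore a reason to keep the individual records when the tree branches repeatedly.

Our results have three limitations. They compare variances as $n\to\infty$ for each fixed model, and they do not say how large $n$ must be. The convergence in Theorem 3.1 is local. Theorem 5.1 is a worst-case statement, with tuned models and very large, though bounded, submodels. We do not know how large the loss is for typical parameter values, nor the best exponent $c$.

## APPENDIX: PROOF OF LEMMA 5.3

For an experiment with posterior mean $U$, put $b=\operatorname{artanh}U$. This is half the log-likelihood ratio, so it is additive under products. Each of the $m+3$ factors in the lemma has $|b|\le K$, where $K=\frac12\log3$. For their product,

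$$1-U^2=\operatorname{sech}^2b\ge e^{-2|b|}\ge3^{-(m+3)},$$

which proves the first assertion.

For the second, replace the $m$ copies of $W^-$ by copies of $W^+$ one at a time. At a given replacement, let $W'$ be the product of the other $m-1$ copies and the three indicators. Let $p_+$ and $p_-$ be the laws of its observation given $X=1$ and $X=-1$. Let $U'$ be its posterior mean, and put $b=\operatorname{artanh}U'$. Its Bhattacharyya coefficient satisfies

$$B=\sum_y\sqrt{p_+(y)p_-(y)}=E\sqrt{1-U'^2}\ \ge\ M(W')\ \ge\ M(W^-\otimes W'). \tag{A.1}$$

Let $\tilde P$ be the probability distribution $\sqrt{p_+p_-}/B$. Then

$$E[(1-U'^2)^2]=B\,\tilde E\operatorname{sech}^3b. \tag{A.2}$$

Under $\tilde P$ the factors of $W'$ are independent. The contribution of each to $b$ has a symmetric law, because its original law is symmetric and is reweighted by an even function.

Since $m-1$ is odd, the $m-1$ copies can be divided into two groups of identical composition and one remaining copy. Accordingly,

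$$b=b_1+b_2+b_3.$$

Here $b_1$ and $b_2$ are independent, identically distributed, and symmetric under $\tilde P$, with variance at most $mK^2/2$. The term $b_3$ comes from the remaining copy and the indicators, so $|b_3|\le4K$.

By Chebyshev's inequality, $\tilde P(|b_1|\le K\sqrt m)\ge1/2$. Divide $[-K\sqrt m,K\sqrt m]$ into at most $3\sqrt m$ intervals of length at most $K$. The variables $b_1$ and $-b_2$ are independent and have the same law. By the Cauchy–Schwarz inequality, they fall in the same interval with probability at least $1/(12\sqrt m)$, and on that event $|b|\le5K$.

Put $c_0=\operatorname{sech}^3(5K)/12$. From (A.1) and (A.2),

$$E[(1-U'^2)^2]\ge\frac{c_0}{\sqrt m}\,M(W^-\otimes W').$$

Lemma 5.2(ii) now gives

$$M(W^+\otimes W')\le\Big(1-\frac{c_0\Delta}{\sqrt m}\Big)M(W^-\otimes W').$$

Multiplying these inequalities over the $m$ replacements yields $M^+/M^-\le\exp(-c_0\sqrt m\,\Delta)$. □
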